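\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\Relu}{\mathrm{ReLU}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\centerline{\bf\Large Free Knot Splines and (Deep) ReLU Networks:}
\smallskip
\centerline{\bf\Large the Sharp Parameter Count}
\vspace{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
This article determines, to leading order, how large a ReLU network with at least three hidden layers must be in order to produce every continuous piecewise linear function on $[0,1]$ with $n$ breakpoints. Daubechies, DeVore, Foucart, Hanin, and Petrova showed that width $W$ and depth $L$ suffice for $n$ up to about $W^2L/12$, and later work raised the constant to $1/4$. We prove that the largest admissible $n$ is $(\frac12+o(1))(L-1)W^2$ as $W\to\infty$, uniformly in $L\ge3$. Thus a fully connected network needs $(2+o(1))n$ parameters, the same number as the spline itself. The least number of neurons, over all layered architectures, is $\sqrt{8n}+O(n^{1/4})$.

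The restriction on the depth is necessary. With two hidden layers, we show that the constant is at least $1/3$ and at most $3/8$.

\smallskip\noindent
{\bf AMS subject classification:} 41A15, 41A46, 68T07\\
{\bf Key Words:} neural networks, ReLU, free knot splines, exact representation
\end{abstract}

\section{Introduction}

A univariate ReLU network outputs a continuous piecewise linear (CPwL) function. It is therefore natural to measure such networks against free knot linear splines, whose approximation properties are well understood. Deep networks can produce some splines with far more breakpoints than they have parameters. Our concern is the price of this ability: how many of its parameters does a network waste when it has to produce an \emph{arbitrary} spline?

Let $\Upsilon^{W,L}$ be the set of functions on $[0,1]$ produced by ReLU networks with $L$ hidden layers of width $W$, and let $n(W,L)$ be the number of parameters of this architecture. Let $\Sigma_n$ be the set of CPwL functions on $[0,1]$ with at most $n$ breakpoints in $(0,1)$. We study
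$$
N(W,L):=\max\{n:\ \Sigma_n\subset\Upsilon^{W,L}\}.
$$
Daubechies, DeVore, Foucart, Hanin, and Petrova \cite[Theorem 3.1]{DDFHP} proved that $N(W,L)$ is at least a constant multiple of $n(W,L)$. For $W\ge8$, their theorem reads
\begin{equation}\label{old}
N(W,L)\ge\Big\lfloor\frac L2\Big\rfloor(W-2)\Big\lfloor\frac{W-2}6\Big\rfloor\approx\frac{W^2L}{12}.
\end{equation}

This result has become a standard tool in network approximation (see e.g.\ \cite{Y}), and several papers have returned to it. Another construction of the same order is given in \cite{He}, and versions with control on the size of the weights are in \cite{OSB,Na}. A related point fitting construction appears in \cite{SYZ}. Width two already suffices if the depth is unrestricted \cite[Lemma 14]{PYLS}. Plonka, Riebe, and Kolomoitsev \cite{PRK} prescribe the \emph{locations} of about $(L-1)W^2$ breakpoints when $L=2,3$, but the coefficients of the spline are then no longer free.

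The closest work is that of Hong and Kratsios \cite{HK}. They produce the linear interpolant of any $n$ data points with two hidden layers of width $2\lceil\sqrt n\,\rceil$, so that $N(W,2)\ge W^2/4-O(W)$. Their network has $2n+O(\sqrt n)$ nonzero parameters, inside an architecture with about $4n$ parameters and $4\sqrt n$ neurons. They also give a deep version with prescribed layer widths. As far as we know, $W^2/4$ breakpoints per layer is the best leading term available there or elsewhere.

In the other direction, an element of $\Sigma_n$ has $2n+2$ degrees of freedom, and counting dimensions gives $N(W,L)\le\frac12(L-1)W^2+W$. Our main result, Theorem \ref{T:main}, shows that this bound is asymptotically attained:
\begin{equation}\label{new}
N(W,L)=\tfrac12(L-1)W^2\big(1+O(W^{-1/2})\big),\qquad\text{uniformly in }L\ge3.
\end{equation}
So only a vanishing fraction of the parameters is wasted. In \S\ref{S:fixed}, we give an explicit construction suited to fixed width and large depth, which is the main setting of \cite{DDFHP}. It yields $W^2/2-O(W)$ breakpoints per layer. In \S\ref{S:two}, we show that \eqref{new} is false for $L=2$, although the constant $1/4$ can still be raised to $1/3$.

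To reach the counting bound, almost every neuron of an intermediate layer has to do two jobs. It must create about $W/2$ breakpoints of the target, and it must supply a function $(x-\xi)_+$ to the next layer. Moreover, the breakpoints created by one neuron all bend in the same direction, while the target may mix the two directions in any order. We sort the breakpoints by direction, which forces different layers to work on overlapping parts of $[0,1]$. We then let each neuron do its two jobs at two different amplitudes, and remove the interference between layers by a fixed point argument.

\section{Preliminaries and notation}

All functions are considered on $[0,1]$, and $g_+:=\Relu(g)=\max\{g,0\}$.

\begin{definition}
A ReLU network with hidden layers of widths $W_1,\dots,W_L$ consists of affine maps $A^{(\ell)}:\R^{W_\ell}\to\R^{W_{\ell+1}}$, $\ell=0,\dots,L$, where $W_0=W_{L+1}=1$. It produces the function
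$$
A^{(L)}\circ\Relu\circ A^{(L-1)}\circ\cdots\circ\Relu\circ A^{(0)},
$$
with $\Relu$ acting on each coordinate. The set $\Upsilon^{W,L}$ corresponds to $W_1=\dots=W_L=W$.
\end{definition}

The sets $\Upsilon^{W,L}$ increase with $W$, and the number of weights and biases is
\begin{equation}\label{params}
n(W,L)=(L-1)W(W+1)+3W+1.
\end{equation}
For a finite set $Z\subset(0,1)$, we write
$$
\cS(Z):=\spn\big(\{1,x\}\cup\{(x-z)_+:\ z\in Z\}\big)
$$
for the space of CPwL functions whose breakpoints lie in $Z$. Its elements may be prescribed freely on $Z\cup\{0,1\}$. The \emph{jump} of a CPwL function $g$ at $t$ is $J_tg:=g'(t+)-g'(t-)$.

We create breakpoints as zeros of a spline on a coarse grid. This device is not new: forms of the next lemma underlie the two-layer constructions of \cite{DDFHP,HK,Na}.

\begin{lemma}\label{zigzag}
Let $I_1,\dots,I_m$ be pairwise disjoint closed intervals, listed from left to right, with endpoints in $\Xi\cup\{0,1\}$. Let $t_i$ be an interior point of $I_i$ and let $s_i>0$. There is $g\in\cS(\Xi)$, depending continuously on $(s_i)$, such that $g(0)<0$, the zero set of $g$ is $\{t_1,\dots,t_m\}$, and
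$$
g(x)=(-1)^{i-1}s_i(x-t_i),\qquad x\in I_i.
$$
In particular, $g_+\in\cS(\Xi\cup\{t_1,\dots,t_m\})$ and $J_{t_i}g_+=s_i$.
\end{lemma}

\noindent{\bf Proof:} If $m=0$, take $g=-1$. Otherwise, extend the first formula to the left of $I_1$ and the last one to the right of $I_m$, and interpolate linearly between consecutive intervals. The values at the right end of $I_i$ and at the left end of $I_{i+1}$ both have sign $(-1)^{i-1}$, so no other zero appears. \hfill$\Box$

\medskip
We call $g$ the \emph{zigzag} through the points $t_i$, with slopes $s_i$ and carriers $I_i$. We also record the usual dimension count, whose proof is in the appendix.

\begin{lemma}\label{count}
If networks with hidden layers of widths $W_1,\dots,W_L$ produce all of $\Sigma_n$, then
$$
2n+2\le1+W_1+W_L+\sum_{\ell=1}^{L-1}W_\ell W_{\ell+1}.
$$
\end{lemma}

\section{Deep ReLU networks are as economical as free knot linear splines}

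This section is devoted to the following precise form of \eqref{new}.

\begin{theorem}\label{T:main}
Let $L\ge3$. If $k\ge3$ is an integer and $W\ge k^2+8k+2$, then
\begin{equation}\label{exact}
\Sigma_n\subset\Upsilon^{W,L}\qquad\text{for}\quad n=(L-1)\Big\lfloor\frac{k^3(k-2)}2\Big\rfloor.
\end{equation}
Moreover, for every $W\ge1$,
\begin{equation}\label{twosided}
\tfrac12(L-1)\big(W^2-24W^{3/2}\big)\le N(W,L)\le\tfrac12(L-1)W^2+W.
\end{equation}
\end{theorem}

After recalling special networks in \S\ref{S:special}, we give a two-layer construction in \S\ref{S:third}. The main construction, in \S\ref{S:core}, produces the target up to a spline with few breakpoints. The two are combined in \S\ref{S:proof}.

\subsection{Special ReLU networks}\label{S:special}

We use the source and collation channels of \cite[\S3.1]{DDFHP} in the following form. A \emph{special network} with $w$ computational channels and depth $L$ is a list $\cU_1,\dots,\cU_L$ of sets of at most $w$ functions each, called nodes, with the following property. If
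$$
V_0:=\spn\{1,x\},\qquad V_\ell:=\spn(\{1,x\}\cup\cU_\ell),
$$
then every node in $\cU_\ell$ equals $g_+$ for some $g\in V_{\ell-1}$. Its outputs are the elements of $V_1+\dots+V_L$. We denote by $\cP(w,L)$ the set of outputs of all such networks. This set increases with $w$ and $L$, and
\begin{gather}
\Upsilon^{w,L}\subset\cP(w,L)\subset\Upsilon^{w+2,L},\label{incl}\\
\cP(w,L)+\cP(w,L')\subset\cP(w,L+L'),\qquad\cP(w,L)+\cP(w',L)\subset\cP(w+w',L).\label{sums}
\end{gather}
Indeed, the first inclusion in \eqref{incl} is clear. For the second, let $F=F_1+\dots+F_L$ with $F_\ell\in V_\ell$. Add to layer $\ell$ the nodes $x_+=x$ and $(F_1+\dots+F_{\ell-1}+C_\ell)_+$, where the constant $C_\ell$ makes the argument nonnegative. For \eqref{sums}, place the two networks one after the other, or side by side.

\subsection{A construction with two layers}\label{S:third}

In the next lemma, three neurons together produce one breakpoint, with a jump of either sign, in every interval of a coarse grid. The first of them changes sign in every interval, as in \cite[\S3.2]{PRK}, and the other two correct its jumps.

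\begin{lemma}\label{third}
For every $W\ge1$, we have $N(W,2)\ge W\lceil W/3\rceil-1$.
\end{lemma}

\noindent{\bf Proof:} Put $m:=\lceil W/3\rceil-1$, so that $3m+1\le W$. Let $f\in\cS(T)$ with $|T|=W(m+1)-1$, and let $\Xi$ consist of every $(m+1)$-st point of $T$. These $W-1$ points divide $[0,1]$ into closed intervals $I_1,\dots,I_W$, and the interior of $I_i$ contains $m$ points $t_{i,1},\dots,t_{i,m}$ of $T$. The first layer consists of $x$ and the $(x-\xi)_+$, $\xi\in\Xi$.

Fix $j\le m$. There is $g_j\in\cS(\Xi)$ with zero set $\{t_{1,j},\dots,t_{W,j}\}$: start from $g_j(0)=-1$ and, on each $I_i$ in turn, continue along the line through $(t_{i,j},0)$. After multiplying $g_j$ by a large constant, we have
$$
s_{i,j}:=|g_j'(t_{i,j})|-J_{t_{i,j}}f>0,\qquad i=1,\dots,W.
$$
Let $g_j^{\rm o},g_j^{\rm e}\in\cS(\Xi)$ be the zigzags through the $t_{i,j}$, with slopes $s_{i,j}$ and carriers $I_i$, for odd $i$ and for even $i$ respectively. Then
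$$
h:=f-\sum_{j=1}^m\big[(g_j)_+-(g_j^{\rm o})_+-(g_j^{\rm e})_+\big]
$$
has no jump at any $t_{i,j}$, so $h\in\cS(\Xi)$. The second layer consists of the $3m$ nodes above and of $(h+C)_+=h+C$, with $C$ large. \hfill$\Box$

\subsection{The main construction}\label{S:core}

\begin{proposition}\label{core}
Let $k,L\ge3$ and $Q:=\lfloor k^3(k-2)/2\rfloor$. For every $f\in\Sigma_{(L-1)Q}$, there is $F\in\cP(k^2+5k-3,L)$ such that $f-F$ has at most $L(k^2+2k-2)$ breakpoints.
\end{proposition}

\noindent{\bf Proof:} Let $T$ be the set of points where $c_t:=J_tf\ne0$. We may assume $T\neq\emptyset$. We call $t\in T$ positive or negative according to the sign of $c_t$. Fix a partition
$$
T=T_2\cup\dots\cup T_L,\qquad|T_\ell|\le Q,
$$
such that, for each $\ell\ge3$, the points of $T_\ell$ have a common sign $\sigma_\ell$. Empty sets are allowed. To obtain such a partition, list the positive points before the negative ones and cut the list into $L-1$ pieces of length at most $Q$. At most one piece contains both signs, and we label the pieces so that it is $T_2$. Layer $\ell$ will create the breakpoints in $T_\ell$.

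\medskip\noindent{\bf Step 1: the grids.}
We cut closed intervals by removing short open intervals, called \emph{gaps}. The closure of each new gap is required to lie in the interior of the interval being cut, and to miss $T$ and the endpoints of all earlier gaps.

Put $q:=k(k-2)$ and $\Xi_{L+1}:=\emptyset$. For $\ell=L,L-1,\dots,2$, given a set $\Xi_{\ell+1}$ of at most $k^2$ points, we start afresh from $[0,1]$ and do the following.
\begin{itemize}
\item We use $k-1$ gaps to cut $[0,1]$ into \emph{blocks} $E_{\ell,1},\dots,E_{\ell,k}$, each containing at most $k$ points of $\Xi_{\ell+1}$. Let $\Gamma_\ell$ be the set of endpoints of these gaps.
\item We cut each block into \emph{cells}, each containing at most $q$ points of $T_\ell$. For a block with $\mu$ such points, we use at most $\mu/q$ gaps. Let $\Xi_\ell$ be the set of endpoints of these gaps.
\end{itemize}
We refer to these gaps, blocks, and cells as being of level $\ell$. Since
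\begin{equation}\label{sizes}
|\Gamma_\ell|=2k-2,\qquad|\Xi_\ell|\le2Q/q\le k^2,
\end{equation}
the recursion can continue. The sets $T$, $\Gamma_\ell$, $\Xi_\ell$, $2\le\ell\le L$, are pairwise disjoint. We put
$$
X_\ell:=\cS(\Gamma_\ell\cup\Xi_\ell),\qquad Y:=\bigcup_{\ell=2}^L(\Gamma_\ell\cup\Xi_\ell),\qquad Z:=T\cup Y.
$$
Each point of $T$ is interior to a cell of every level, and each point of $\Xi_{\ell+1}$ is interior to a block of level $\ell$. The gaps of level $2$, which were chosen last, contain no point of $Z$.

\medskip\noindent{\bf Step 2: assigning points to neurons.}
Split $\{1,\dots,k^2\}$ into $k$ \emph{teams} of $k$ indices, numbered $1,\dots,k$. Fix a level $\ell$. We assign the points of $\Xi_{\ell+1}\cap E_{\ell,i}$ to distinct members of team $i$. The carrier of such a point is the block $E_{\ell,i}$.

Next, let $I\subset E_{\ell,i}$ be a cell with $\mu_+$ positive and $\mu_-$ negative points of $T_\ell$. Since $\mu_++\mu_-\le k(k-2)$, we have $\lceil\mu_+/k\rceil+\lceil\mu_-/k\rceil\le k-1$. Hence we can assign these points to distinct members of the $k-1$ teams other than team $i$ so that, for some $\tau(I)\in\{0,\dots,k\}$,
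\begin{equation}\label{type}
\text{positive points go to teams $\le\tau(I)$, and negative points go to teams $>\tau(I)$.}
\end{equation}
The carrier of these points is $I$, and we call $\tau(I)$ the \emph{type} of $I$.

Let $A_{\ell,j}\subset T_\ell\cup\Xi_{\ell+1}$ be the set of points assigned to $j$ at level $\ell$. It contains at most one point of $\Xi_{\ell+1}$, and the carriers of its points are pairwise disjoint.

\medskip\noindent{\bf Step 3: two neurons in one.}
We leave the slopes undetermined for now, and let $d=(d_t)_{t\in T}$ range over the box
$$
D:=\prod_{t\in T}\big[\tfrac12|c_t|,\tfrac32|c_t|\big].
$$
Let $g_{\ell,j}=g_{\ell,j}(d)\in X_\ell$ be the zigzag through $A_{\ell,j}$ with the above carriers, with slope $d_t$ at $t\in T_\ell$ and slope $1$ at a point of $\Xi_{\ell+1}$.

If $A_{\ell,j}$ has no point in $\Xi_{\ell+1}$, we put $b_{\ell,j}:=0$. Suppose it contains $\eta\in\Xi_{\ell+1}\cap E_{\ell,i}$. We then let $b_{\ell,j}\in\cS(\Gamma_\ell)$ be equal to $g_{\ell,j}=\pm(x-\eta)$ on $E_{\ell,i}$ and to $0$ on the other blocks. This function changes sign only at $\eta$, so
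\begin{equation}\label{hinge}
(b_{\ell,j})_+-(x-\eta)_+\in\cS(\Gamma_\ell).
\end{equation}
On a gap adjacent to $E_{\ell,i}$, the function $b_{\ell,j}$ goes linearly to zero while $g_{\ell,j}$ keeps its sign. Therefore, in all cases,
\begin{equation}\label{samesign}
b_{\ell,j}\,g_{\ell,j}\ge0\ \text{ on }[0,1],\qquad(b_{\ell,j})_+\in\cS(Y).
\end{equation}
It follows that if $\eps\ge0$ and $G_{\ell,j}$ has the same sign as $g_{\ell,j}$ at every point, then
\begin{equation}\label{super}
u_{\ell,j}:=(b_{\ell,j}+\eps G_{\ell,j})_+=(b_{\ell,j})_++\eps(G_{\ell,j})_+.
\end{equation}
This identity lets one neuron do two jobs. The next layer sees mainly the first term, which supplies $(x-\eta)_+$. The output uses $u_{\ell,j}$ with weight $\pm1/\eps$, and only the second term has jumps on $T$. The following lemma, proved in the appendix, says that the small terms can be passed from layer to layer without moving any zero.

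\begin{lemma}\label{perturb}
There are $\eps_0>0$ and continuous maps $G_{\ell,j}:[0,\eps_0]\times D\to\cS(Z)$, for $2\le\ell\le L$ and $1\le j\le k^2$, such that for all $(\eps,d)$, with $u_{\ell,j}$ defined by \eqref{super},

{\bf (i)} $G_{\ell,j}=g_{\ell,j}$ if $\eps=0$ or $\ell=2$;

{\bf (ii)} $\sgn G_{\ell,j}(x)=\sgn g_{\ell,j}(x)$ for all $x\in[0,1]$, where $\sgn0:=0$;

{\bf (iii)} $G_{\ell+1,j}\in\spn\{u_{\ell,1},\dots,u_{\ell,k^2}\}+\cS(\Gamma_\ell\cup\Gamma_{\ell+1})$ for $2\le\ell<L$.
\end{lemma}

\noindent{\bf Step 4: the signs in layer two.}
Let $0<\eps\le\eps_0$. Since $T_2$ may contain both signs, the sign given to $u_{2,j}$ must vary from cell to cell. We spend $k+1$ nodes of the third layer on this. For $\tau=0,\dots,k$, let $\phi_\tau\in X_2$ be $1$ on the level-$2$ cells of type $\tau$ and $0$ on the other level-$2$ cells. Then $\phi_\tau=(\phi_\tau)_+$. Define
$$
z_\tau:=\frac1\eps\Big(\sum_{{\rm team}(j)\le\tau}u_{2,j}-\sum_{{\rm team}(j)>\tau}u_{2,j}\Big),\qquad y_\tau:=\big(z_\tau+M(2\phi_\tau-1)\big)_+,
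$$
where $M>\max_\tau\|z_\tau\|_{C[0,1]}$. We have $y_\tau=z_\tau+M$ on cells of type $\tau$, and $y_\tau=0$ on the other cells. So \eqref{type}, \eqref{samesign}, \eqref{super}, and $G_{2,j}=g_{2,j}$ give
\begin{equation}\label{layer2}
J_t\sum_{\tau=0}^ky_\tau=\begin{cases}\sgn(c_t)\,d_t,&t\in T_2,\\0,&t\in T\setminus T_2.\end{cases}
\end{equation}
On a gap of level $2$, the argument of $y_\tau$ is affine. It changes sign there only if exactly one of the two neighboring cells has type $\tau$, which happens for at most two values of $\tau$. Hence $\sum_\tau y_\tau$ has at most $|\Gamma_2|+|\Xi_2|$ breakpoints outside $Z$.

\medskip\noindent{\bf Step 5: the network.}
We place the following nodes:
\begin{itemize}
\item in layer $1$, the $(x-\xi)_+$ with $\xi\in\Gamma_2\cup\Xi_2$, so that $V_1=X_2$;
\item in each layer $\ell=2,\dots,L$, the $k^2$ functions $u_{\ell,j}$;
\item in each layer $\ell=2,\dots,L-1$, also the $(x-\gamma)_+$ with $\gamma\in\Gamma_\ell\cup\Gamma_{\ell+1}$;
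\item in layer $2$ also the $\phi_\tau$, and in layer $3$ also the $y_\tau$.
\end{itemize}
By Lemma \ref{perturb} (i) and (iii), both $b_{\ell,j}$ and $G_{\ell,j}$ belong to $V_{\ell-1}$. Also $\phi_\tau\in V_1$, and the argument of $y_\tau$ is in $V_2$. So this is a special network, with at most $k^2+(4k-4)+(k+1)=k^2+5k-3$ nodes per layer. One of its outputs is
$$
F:=\sum_{\tau=0}^ky_\tau+\frac1\eps\sum_{\ell=3}^L\sigma_\ell\sum_{j=1}^{k^2}u_{\ell,j}.
$$
Every $u_{\ell,j}$ lies in $\cS(Z)$. By \eqref{sizes} and Step 4, the number of breakpoints of $F$ outside $T$ is at most
\begin{equation}\label{spurious}
|Y|+|\Gamma_2|+|\Xi_2|\le L(k^2+2k-2).
\end{equation}

\noindent{\bf Step 6: the choice of $\eps$ and $d$.}
By \eqref{samesign}, \eqref{super}, and \eqref{layer2}, for $t\in T$,
$$
J_tF={\bf 1}_{\{t\in T_2\}}\sgn(c_t)\,d_t+\sum_{\ell=3}^L\sigma_\ell\sum_{j=1}^{k^2}J_t(G_{\ell,j})_+.
$$
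The functions $(G_{\ell,j})_+$ vary continuously in the finite dimensional space $\cS(Z)$, on which $J_t$ is linear. The right side is therefore continuous on all of $[0,\eps_0]\times D$. At $\eps=0$ it equals $\sgn(c_t)d_t$, by Lemma \ref{zigzag}, because $t$ belongs to exactly one set $A_{\ell,j}$. Thus
$$
J_tF=\sgn(c_t)\big(d_t+\rho_t(\eps,d)\big),
$$
where $\rho_t$ is continuous and $\rho_t(0,\cdot)=0$. By compactness, we can fix $\eps>0$ such that $|\rho_t(\eps,d)|\le|c_t|/2$ for all $t\in T$ and $d\in D$. The continuous map $d\mapsto(|c_t|-\rho_t(\eps,d))_{t\in T}$ then sends $D$ into itself, and has a fixed point by Brouwer's theorem. For this $d$, we have $J_tF=c_t$ for all $t\in T$. So $f-F$ has no breakpoint in $T$, and \eqref{spurious} concludes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:main}}\label{S:proof}

Let $f\in\Sigma_{(L-1)Q}$ and take $F$ from Proposition \ref{core}. Since $\lfloor L/2\rfloor\ge L/3$, the spline $f-F$ is a sum of $\lfloor L/2\rfloor$ splines, each with at most
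$$
3(k^2+2k-2)\le3(k+1)^2-1
$$
breakpoints. By Lemma \ref{third}, each of them is in $\Upsilon^{3k+3,2}$. From \eqref{incl} and \eqref{sums}, we obtain $f-F\in\cP(3k+3,L)$, and then
$$
f\in\cP(k^2+8k,L)\subset\Upsilon^{k^2+8k+2,L}.
$$
This proves \eqref{exact}.

The upper bound in \eqref{twosided} follows from Lemma \ref{count}. The lower bound is trivial for $W\le576$. For larger $W$, we apply \eqref{exact} with $k:=\lfloor\sqrt W\rfloor-4$, which is allowed since $k^2+8k+2\le(k+4)^2\le W$. It remains to note that
$$
2Q\ge k^3(k-2)-1\ge(k-1)^4\ge(\sqrt W-6)^4\ge W^2-24W^{3/2},
$$
where the last step is Bernoulli's inequality. \hfill$\Box$

\begin{corollary}\label{cor}
{\bf (i)} Uniformly in $L\ge3$, we have $n(W,L)/N(W,L)=2+O(W^{-1/2})$ as $W\to\infty$.

{\bf (ii)} Let $\nu(n)$ be the least value of $W_1+\dots+W_L$, over all depths and widths, for which the corresponding networks produce all of $\Sigma_n$. Then $\nu(n)=\sqrt{8n}+O(n^{1/4})$.
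\end{corollary}

\noindent{\bf Proof:} Part (i) follows from \eqref{params} and \eqref{twosided}. For (ii), consider an architecture with $\nu$ neurons that produces $\Sigma_n$. The sum $\sum_\ell W_\ell W_{\ell+1}$ is at most the product of the total widths of the odd and of the even layers, hence at most $\nu^2/4$. Lemma \ref{count} gives $2n\le(\nu/2+2)^2$, that is, $\nu\ge\sqrt{8n}-4$.

Conversely, let $k\ge3$ be the least integer with $Q\ge n$, so that $k=(2n)^{1/4}+O(1)$. Run the proof of the theorem with $L=3$, $T_2=T$, and $T_3=\emptyset$. Then $b_{3,j}=0$ and $G_{3,j}<0$, so the nodes $u_{3,j}$ vanish and can be deleted. The three layers have widths at most $k^2+O(k)$, $k^2+O(k)$, and $O(k)$, independently of $f$. \hfill$\Box$

\begin{remark}
Like \eqref{old}, Theorem \ref{T:main} places no restriction on the size of the weights. Our $\eps$ depends on $f$, and we do not claim weight bounds of the kind proved in \cite{OSB,Na}.
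\end{remark}

\section{More about networks of fixed width}\label{S:fixed}

Theorem \ref{T:main} sets aside about $8\sqrt W$ nodes per layer, which is costly for moderate $W$. When $L$ is large, it is better to give up two more layers and treat the two signs one after the other. Consecutive layers can then work on disjoint intervals, and no fixed point is needed. We recall the idea of sharing a layer between two consecutive two-layer constructions from the deep construction of \cite{HK}. The constant $1/2$ comes from combining it with the separation of signs.

\begin{theorem}\label{T:fixed}
Let $W\ge6$. For every $n\ge1$,
$$
\Sigma_n\subset\Upsilon^{W,L},\qquad L=\left\lceil\frac n{(W-2)\lfloor\frac{W-4}2\rfloor}\right\rceil+3.
$$
\end{theorem}

As $L\to\infty$, this gives at least $(W^2-7W)/2$ breakpoints per layer, against the upper bound $W^2/2$. For $W=8$ and $W=13$, it gives $12$ and $44$ breakpoints per layer, where \eqref{old} gives $3$ and $5.5$.

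\medskip\noindent{\bf Proof:} Put $p:=W-4$, $m:=\lfloor p/2\rfloor$, and $R:=m(p+2)$. We show that, for $K\ge1$,
\begin{equation}\label{convex}
f=\sum_{t\in T}c_t(x-t)_+\in\cP(p+2,K+1)\qquad\text{whenever }|T|=KR\text{ and all }c_t\ge0.
\end{equation}
This suffices. Indeed, up to an affine term, an element of $\Sigma_n$ is the difference of two sums of this form, with $n_+$ and $n_-$ nonzero terms, where $n_++n_-\le n$. Since $\lceil n_+/R\rceil+\lceil n_-/R\rceil+2\le\lceil n/R\rceil+3$, the theorem follows from \eqref{incl} and \eqref{sums}.

Divide $T$, from left to right, into sets $T_1,\dots,T_K$ of $R$ points, and divide each $T_\ell$ into $m$ consecutive groups of $p+2$ points. Call the first $p$ points of a group \emph{ordinary}, and let $\Xi_\ell$ be the set of the other $2m\le p$ points of $T_\ell$. Put $\Xi_{K+1}:=\emptyset$, $a_0:=0$, and $a_\ell:=\max T_\ell$.

Fix $\ell\in\{1,\dots,K\}$, and remove from $[0,1]$ the open interval between the last two points of each group of $T_\ell$. This leaves $m+1$ disjoint closed intervals, which serve as carriers. Each of the first $m$ contains the ordinary points of one group in its interior. The last one is $[a_\ell,1]$, and its interior contains $\Xi_{\ell+1}$. For $j=1,\dots,p$, let $g_{\ell,j}\in\cS(\Xi_\ell)$ be the zigzag through
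\begin{itemize}
\item the $j$-th point $t$ of each group of $T_\ell$, with slope $c_t$, omitting $t$ if $c_t=0$;
\item the $j$-th point of $\Xi_{\ell+1}$, with slope $1$, if there is such a point.
\end{itemize}
Note that $g_{\ell,j}<0$ on $[0,a_{\ell-1}]$. Set $u_{\ell,j}:=(g_{\ell,j})_+$. Let $u_{0,1},\dots,u_{0,p}$ be the functions $(x-\xi)_+$, $\xi\in\Xi_1$, completed by zero if necessary. Finally, set $r_\ell:=(a_\ell-x)_+$ for $0\le\ell\le K$.

The function $f-\sum_{\ell=1}^K\sum_ju_{\ell,j}$ has no jump at an ordinary point. It is therefore an affine function plus $h_1+\dots+h_K$, where $h_\ell\in\spn\{(x-\xi)_+:\xi\in\Xi_\ell\}$. Each $h_\ell$ vanishes on $[0,a_{\ell-1}]$. If $M_\ell$ is its Lipschitz constant, then
$$
v_\ell:=\big(h_\ell+M_\ell(x-a_{\ell-1})\big)_+=h_\ell+M_\ell(x-a_{\ell-1}+r_{\ell-1}).
$$
Hence $f$ is a linear combination of $1$, $x$, and the functions $u_{\ell,j}$, $r_\ell$, $v_\ell$. With $v_0:=0$, we place the $p+2$ nodes $u_{\ell,1},\dots,u_{\ell,p},r_\ell,v_\ell$ in layer $\ell+1$, for $\ell=0,\dots,K$.

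It remains to check that this is a special network. The nodes of the first layer and the $r_\ell$ have affine arguments. For $\ell\ge1$, each of $u_{\ell,j}$ and $v_\ell$ has the form $g_+$, where $g\in\cS(\Xi_\ell)$ and $g\le0$ on $[0,a_{\ell-1}]$. For each $\xi\in\Xi_\ell$, one of the $u_{\ell-1,j}$ equals $(x-\xi)_+$ or $(\xi-x)_+$ on $[a_{\ell-1},1]$. So some $\tilde g\in V_\ell$ agrees with $g$ on that interval. If $M$ is the Lipschitz constant of $\tilde g$, then $\tilde g-Mr_{\ell-1}\le g(a_{\ell-1})\le0$ on $[0,a_{\ell-1}]$. Thus $g_+=(\tilde g-Mr_{\ell-1})_+$ on $[0,1]$, and this argument belongs to $V_\ell$. This proves \eqref{convex}. \hfill$\Box$

\section{Two hidden layers do not reach the counting bound}\label{S:two}

The third layer was used in Step 4 to change the sign of a neuron from one cell to the next. With two hidden layers, the output weight fixes this sign once and for all, and we now show that a fixed fraction of the parameters is then lost.

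\begin{theorem}\label{T:two}
For every $W\ge1$,
$$
\tfrac13W^2-1\le N(W,2)\le\tfrac38(W+2)(W+4)+1.
$$
\end{theorem}

\noindent{\bf Proof:} The lower bound follows from Lemma \ref{third}. For the upper bound, let $r:=\lfloor N(W,2)/2\rfloor$ and $f:=\sum_{i=1}^{2r}c_i(x-t_i)_+$, where
$$
t_i\in(0,\tfrac12),\ c_i>0\quad\text{for }i\le r,\qquad t_i\in(\tfrac12,1),\ c_i<0\quad\text{for }i>r.
$$
We take these $4r$ numbers algebraically independent over $\mathbb Q$, as is the case for almost every choice. Since $f\in\Upsilon^{W,2}$, we can write
$$
f={\rm const}+\sum_{j=1}^W\sigma_j(g_j)_+,\qquad\sigma_j=\pm1,\quad g_j\in\cS(\Xi),\quad|\Xi|\le W.
$$
Let $p$ be the number of $j$ with $\sigma_j=1$. Let $A$ and $B$ be the numbers of points of $\Xi\cup\{0,\frac12,1\}$ in $[0,\frac12]$ and in $[\frac12,1]$, so that $A+B\le W+4$.

We first work on $[0,\frac12]$, with the indices $i\le r$ and the grid points $\xi_1<\dots<\xi_A$. Let $\K$ be the field generated over $\mathbb Q$ by the $(W+1)A$ numbers $\xi_a$ and $g_j(\xi_a)$. Let $\K_+$ be the subfield generated by the $(p+1)A$ numbers $\xi_a$ and $g_j(\xi_a)$ with $\sigma_j=1$. On $[0,\frac12]$, all slopes of $g_j$ and of $(g_j)_+$ lie in $\K$, and they lie in $\K_+$ if $\sigma_j=1$. In particular, $c_i\in\K$.

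If $t_i$ is not a grid point, say that $g_j$ \emph{crosses} at $t_i$ when $g_j(t_i)=0\ne g_j'(t_i)$. Then
\begin{equation}\label{cross}
c_i=\sum_{j:\ g_j\text{ crosses at }t_i}\sigma_j|g_j'(t_i)|.
\end{equation}
Since $c_i>0$, some $g_j$ with $\sigma_j=1$ crosses at $t_i$, and so $t_i\in\K_+$. This is also true if $t_i$ is a grid point.

Let $\beta$ be the number of $i\le r$ such that some $g_j$ with $\sigma_j=-1$ crosses at $t_i$. By \eqref{cross}, at least $r-\beta-A$ of the $c_i$ lie in $\K_+$. The transcendence degree of a field is at most its number of generators, so
\begin{equation}\label{first}
2r-\beta-A\le(p+1)A.
\end{equation}
For each of the $\beta$ indices $i$, choose $j$ with $\sigma_j=-1$ such that $g_j$ crosses at $t_i$, and let $t_i\in(\xi_a,\xi_{a+1})$. Then
$$
g_j(\xi_{a+1})=g_j(\xi_a)\,\frac{\xi_{a+1}-t_i}{\xi_a-t_i},
$$
and the fraction lies in $\K_+$. Different $i$ give different pairs $(j,a)$, since a nonconstant affine function has only one zero. By induction on $a$, these $\beta$ numbers $g_j(\xi_{a+1})$ can all be deleted from the generators of $\K$. Hence
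\begin{equation}\label{second}
2r\le(W+1)A-\beta.
\end{equation}
Adding \eqref{first} and \eqref{second} gives $4r\le(W+p+3)A$. The same argument, applied to $-f$ on $[\frac12,1]$, gives $4r\le(2W-p+3)B$. Therefore
$$
4r\le\sqrt{(W+p+3)(2W-p+3)}\,\sqrt{AB}\le\frac{3W+6}2\cdot\frac{W+4}2,
$$
and the result follows from $N(W,2)\le2r+1$. \hfill$\Box$

\begin{remark}
For large constant width, the number of parameters needed per breakpoint is thus asymptotically $3$ with one hidden layer, between $8/3$ and $3$ with two, and $2$ with three or more. We have not determined the exact constant for $L=2$, nor the true size of the error term in \eqref{new}.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{count}}

Fix points $x_0<x_0'<x_1<x_1'<\dots<x_n<x_n'$ in $[0,1]$, and a spline in $\Sigma_n$ with a nonzero jump in each interval $(x_{i-1}',x_i)$. Perturb its values at these $2n+2$ points slightly, and draw the line through the data at $x_i$ and $x_i'$ for each $i$. Consecutive lines still meet in $(x_{i-1}',x_i)$. Hence the sample vectors of the elements of $\Sigma_n$ contain a nonempty open subset of $\R^{2n+2}$.

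Since $(\lambda g)_+=\lambda g_+$ for $\lambda>0$, we can rescale a network layer by layer, without changing its output, so that the incoming weights and the bias of each hidden neuron form a unit vector. A zero vector is first replaced by zero weights and bias $-1$. The parameters then range over
$$
\prod_{\ell=1}^L\big(\mathbb S^{W_{\ell-1}}\big)^{W_\ell}\times\R^{W_L+1},
$$
a manifold whose dimension is the right side of the claimed inequality. The sample vector is a locally Lipschitz function on this manifold. If the dimension were less than $2n+2$, its image would have Lebesgue measure zero in $\R^{2n+2}$, a contradiction. \hfill$\Box$

\subsection{Proof of Lemma \ref{perturb}}

We set $G_{2,j}:=g_{2,j}$ and argue by induction on $\ell$, decreasing $\eps_0$ finitely many times. Suppose the $G_{\ell,j}$ have been constructed for some $\ell<L$. By (ii), their zeros lie in $Z$. So $(G_{\ell,j})_+$ belongs to $\cS(Z)$ and depends continuously on $(\eps,d)$.

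For $\eta\in\Xi_{\ell+1}$, let $j(\eta)$ be the index to which $\eta$ was assigned at level $\ell$. Define a linear map $P=P_{\eps,d}:X_{\ell+1}\to\cS(Z)$ by
$$
Ph:=h\quad\text{for }h\in\cS(\Gamma_{\ell+1}),\qquad P\big[(x-\eta)_+\big]:=(x-\eta)_++\eps\,(G_{\ell,j(\eta)})_+\quad\text{for }\eta\in\Xi_{\ell+1}.
$$
It depends continuously on $(\eps,d)$, and it is the inclusion map when $\eps=0$. By \eqref{hinge} and \eqref{super}, we have $P[(x-\eta)_+]-u_{\ell,j(\eta)}\in\cS(\Gamma_\ell)$. Hence the range of $P$ lies in the space that appears in (iii).

Fix $j$, and write $g:=g_{\ell+1,j}(d)$ and $A:=A_{\ell+1,j}$. The carriers of the points of $A$ are disjoint, and their endpoints are in $\Gamma_{\ell+1}\cup\Xi_{\ell+1}\cup\{0,1\}$. So for each $t\in A$ we can fix $e_t\in X_{\ell+1}$ equal to $1$ on the carrier of $t$ and to $0$ on the other carriers. We set
$$
G_{\ell+1,j}:=P\Big(g+\sum_{t\in A}\lambda_te_t\Big),\qquad\text{where}\quad\sum_{t\in A}\lambda_t\,(Pe_t)(t')=-(Pg)(t')\quad\text{for all }t'\in A.
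$$
If $A$ is empty, this means $G_{\ell+1,j}:=Pg$. At $\eps=0$, the linear system has the identity as its matrix and zero as its right side, for every $d$. Since $D$ is compact, after decreasing $\eps_0$ it has a unique solution on $[0,\eps_0]\times D$. This solution is continuous and vanishes at $\eps=0$. Thus $G_{\ell+1,j}$ is continuous in $(\eps,d)$, satisfies (i) and (iii), and vanishes on $A$.

At the finitely many points of $(Z\cup\{0,1\})\setminus A$, the values $|g|$ are bounded away from zero, uniformly in $d\in D$. After decreasing $\eps_0$ again, $G_{\ell+1,j}$ and $g$ therefore have the same sign at every point of $Z\cup\{0,1\}$. Between two consecutive such points, both functions are affine and $g$ has no zero. The two endpoint values of $g$ are then neither of opposite signs nor both zero, so the signs of the two functions agree on the whole interval. This proves (ii) and completes the induction. \hfill$\Box$

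\end{document}
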